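# Accelerated and Linearly Convergent Gossip for Decentralized Optimization of Pairwise Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking, AUC maximization and metric learning minimize a loss averaged over all pairs of observations. We consider these problems when the $n$ observations sit at the nodes of a network, one random edge communicates per iteration, and each node can store only a few observations. Gossip dual averaging converges at rate $T^{-1/2}$, with a constant governed by the spectral gap. We give algorithms whose rate, up to logarithms, ranges from $T^{-1/2}$ for Lipschitz losses to $T^{-2}$ for smooth losses, with no bias term. For smooth losses with a strongly convex regularizer and condition number $\kappa$, convergence is linear. Reducing the error by a constant factor then takes $\tilde O(n^2+n\sqrt\kappa)$ iterations on complete graphs, regular expanders and tori of any fixed dimension at least two. This matches the number of gradient evaluations needed by a single machine holding all the data. On the cycle, the count is $\tilde O(n^2+n^{3/2}\sqrt\kappa)$. We prove black-box lower bounds that match, up to logarithms, on these networks and on every vertex-transitive graph of bounded degree.

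## 1. Introduction

Networks of sensors or personal devices often have to fit a common model to data that no single device can hold. Gossip algorithms do so through exchanges between two neighbors at a time (Boyd et al., 2006). When the objective is an average of functions each known to one node, the theory is well developed. Duchi et al. (2012) analyzed distributed dual averaging, and Scaman et al. (2017, 2019) and Hendrikx et al. (2021) obtained optimal accelerated methods.

Many learning criteria instead take the form

$$\min_\theta\ \frac1{n^2}\sum_{1\le i,j\le n}f(\theta;x_i,x_j)+\psi(\theta).\tag{1}$$

A term of (1) can be evaluated only where its two observations meet, so data must travel. Colin et al. (2016) combined dual averaging with random swaps of observations. Their main theorem bounds the error after $T$ iterations by an optimization term, a network term and a bias term that is left uncontrolled. For any step size, the first two terms add up to at least a constant times $L_f\|\theta^*\|\sqrt{\tau/T}$. Here $L_f$ is the Lipschitz constant, $\theta^*$ is a minimizer and $1/\tau$ is the spectral gap of the gossip matrix. Their asynchronous bound is at best of order $T^{-1/6}$, plus the bias.

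Colin et al. (2026), the closest and most recent work we know of, showed that the bias vanishes at a speed controlled by the spectral gap. They also derived a lower bound for the pairwise problem. Their algorithm is still dual averaging.

The accelerated methods above do not apply directly, because a node with little memory cannot evaluate its share of (1). Computing an exact gradient at every step of Nesterov's method costs at least of order $n^2\sqrt\kappa$ iterations. A single network-wide sum per step already costs of order $nD\sqrt\kappa$ iterations on a grid of diameter $D$.

Our contributions are the following.

- We prove bias-free bounds that cover the hypotheses of Colin et al. (2016) and improve with the smoothness of the loss, reaching $\tilde O(T^{-2})$ and, under strong convexity, linear convergence (Theorems 1 and 2). We know of no earlier accelerated or linear rate for (1) with small local memory.
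- We replace the spectral gap by a quantity that can be polynomially smaller, and we do so without a global clock. The factor $\tau$ is of order $n^2$ on the two-dimensional torus and $n^3$ on the cycle. It becomes $n$ and $n^{3/2}$ respectively, even for losses that are merely Lipschitz.
- We prove lower bounds for procedures that may move and copy observations freely within their memory (Theorem 3). They match our upper bounds on a large class of networks (Corollary 1).

The main tool is an accelerated method that reuses gradient estimates at all dyadic time scales. It loses only logarithmic factors when an estimate with variance $1/r^2$ has cost $r$.

Several of its ingredients come from earlier work. Nested gradient estimates are due to Zhou et al. (2018). Pulling iterates towards one snapshot appears in Allen-Zhu (2018) and Alacaoglu and Malitsky (2022). Acceleration by averaging and extrapolated gradients follows Cutkosky (2019) and Joulani et al. (2020). The estimator of Lemma 1 is that of Gopalan et al. (2025). Lee et al. (2017) used additional random data to save communication for ordinary sums.

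Section 2 sets up the problem and presents the centralized method. Section 3 gives the gossip algorithms. Section 4 contains the lower bounds and examples, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2. Preliminaries

### 2.1 Definitions and Notation

Let $\mathcal G=([n],E)$ be a connected undirected graph with $n\ge2$, diameter $D$ and maximum degree $\Delta$. It may be bipartite. We write $B(u,\rho)$ for the ball of radius $\rho$ around $u$, and $\partial S$ for the set of edges leaving $S$.

Let $\tau$ be $|E|$ divided by the smallest positive eigenvalue of the Laplacian $L(\mathcal G)$. In the notation of Colin et al. (2016), $\tau=1/(1-\lambda_2^{\mathcal G})$.

For an array $a=(a_{ij})_{i,j\in[n]}$ of vectors, set $\bar a=n^{-2}\sum_{i,j}a_{ij}$ and $\|a\|^2=n^{-2}\sum_{i,j}\|a_{ij}\|^2$. Vector norms are Euclidean. The letters $c$ and $C$ denote positive universal constants.

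### 2.2 Problem Statement

Node $i$ initially holds $x_i$. Each loss $f_{ij}=f(\cdot\,;x_i,x_j)$ is convex, differentiable and $L_f$-Lipschitz on $\mathbb R^d$. The regularizer $\psi:\mathbb R^d\to[0,\infty]$ is closed and convex, satisfies $\psi(0)=0$, and is known to all nodes. Put

$$F=\frac1{n^2}\sum_{i,j}f_{ij},\qquad R_n=F+\psi,$$

and let $\theta^*$ minimize $R_n$, with $\|\theta^*\|\le R$.

At each iteration an edge is drawn uniformly and independently. Its endpoints may exchange $O(1)$ observations and $O(1)$ vectors. In the *synchronous* setting, all nodes know the iteration number, and each may evaluate one gradient $\nabla f_{ij}$ per iteration, for a pair that it holds. In the *asynchronous* setting there is no global clock, and only the two active nodes compute. Our algorithms use node identifiers, shared random bits and the problem constants.

Let $\mathcal B(\theta,\theta')=F(\theta)-F(\theta')-\langle\nabla F(\theta'),\theta-\theta'\rangle$. In the spirit of Devolder et al. (2014), we measure smoothness by two numbers $\beta,M\ge0$ such that, for all $\theta,\theta'$,

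$$V(\theta,\theta'):=\frac1{n^2}\sum_{i,j}\|\nabla f_{ij}(\theta)-\nabla f_{ij}(\theta')\|^2\le2\beta\,\mathcal B(\theta,\theta')+M^2.\tag{2}$$

This adds no hypothesis, since (2) always holds with $\beta=0$ and $M=2L_f$. If the losses are $\beta$-smooth, meaning that their gradients are $\beta$-Lipschitz, it holds with $M=0$. The logistic loss used for AUC maximization is an example.

We seek one of two guarantees for the outputs $\hat\theta_1,\dots,\hat\theta_n$ of the nodes.

**(G1) Convex case.** Given $0<\varepsilon\le L_fR$, every node satisfies $\mathbb E[R_n(\hat\theta_i)]-R_n(\theta^*)\le\varepsilon$. The bounds involve

$$N=1+\sqrt{\frac{\beta R^2}{\varepsilon}}+\frac{M^2R^2}{\varepsilon^2},\qquad N_0=\min\Big\{n,\frac{L_fR}{\varepsilon}\Big\}.$$

Here $\tilde O$ hides factors polylogarithmic in $n$, $N$ and $L_fR/\varepsilon$.

**(G2) Strongly convex case.** Suppose that $M=0$, that $\psi$ is $\mu$-strongly convex, and that $\kappa=\beta/\mu\ge1$. Given $\varepsilon,\delta\in(0,1/2]$, with probability at least $1-\delta$ all nodes satisfy

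$$R_n(\hat\theta_i)-R_n(\theta^*)\le\varepsilon\,\big(R_n(0)-R_n(\theta^*)\big).$$

Here $\tilde O$ hides factors polylogarithmic in $n$, $\kappa$, $1/\delta$ and $\log(1/\varepsilon)$.

None of our iteration bounds depends on $d$.

### 2.3 Centralized Multiscale Acceleration

For an integer $r\ge1$, an *$r$-estimate* of an array $a$ is a random vector $\hat a$ such that, conditionally on the past,

$$\mathbb E\hat a=\bar a,\qquad\mathbb E\|\hat a-\bar a\|^2\le\frac{2\|a\|^2}{r^2}\,\mathbb I_{\{r<n\}}.$$

The network will produce $r$-estimates at a cost proportional to $r$.

Let $\Psi$ be closed and $\mu$-strongly convex. Put $\Phi=F+\Psi$ and $\mathcal E=\Phi-\min\Phi$. For $k\ge1$, let $w_k$ be the largest power of two dividing $k$, and let

$$\mathcal P_k=\{k-1,\,k-2,\,k-4,\,\dots,\,k-w_k\}.$$

**Algorithm 1** (one epoch of multiscale acceleration).

*Input:* $\theta_0\in\operatorname{dom}\Psi$ and integers $h\ge2$, $r_0\ge1$. Set $K=2^{h-1}$ and $\gamma=3h/(\mu K)$.

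1. Set $z_0=\theta_0$. Let $g_{-1}=g_0$ be an $r_0$-estimate of $(\nabla f_{ij}(\theta_0))_{ij}$.
2. For $k=1,\dots,K$, compute
$$z_k=\arg\min_z\Big\{\gamma\langle2g_{k-1}-g_{k-2},z\rangle+\gamma\Psi(z)+\frac12\sum_{p\in\mathcal P_k}\|z-z_p\|^2\Big\},$$
$$\theta_k=\frac{\mu^{-1}\sum_{p\in\mathcal P_k}\theta_p+\gamma(k-1)\theta_{k-1}+\gamma z_k}{\mu^{-1}|\mathcal P_k|+\gamma k}.$$
If $k<K$, let $g_k$ be $g_{k-w_k}$ plus a $(6hw_k)$-estimate of $\big(\nabla f_{ij}(\theta_k)-\nabla f_{ij}(\theta_{k-w_k})\big)_{ij}$.
3. Return $\theta_K$.

Besides the last two gradient estimates, only the vectors indexed by the latest multiple of each power of two are needed. The method therefore stores $O(h)$ vectors. The precisions requested in Step 2 add up to

$$\sum_{k=1}^{K-1}6hw_k=3h(h-1)K.\tag{3}$$

**Proposition 1.** *If $K\ge6h\sqrt{\beta/\mu}$, then*

$$\mathbb E\,\mathcal E(\theta_K)\le\frac12\mathcal E(\theta_0)+\frac{9hM^2}{2\mu K}+\frac{81h^3L_f^2}{\mu r_0^2}\,\mathbb I_{\{r_0<n\}}.$$

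*Sketch of proof.* The estimate drawn at step $k$ is reused for $w_k$ steps, so its error is correlated with later iterates. The sums over $\mathcal P_k$ give two negative terms for every dyadic time interval. One controls the motion of $z$ while an error is being reused. The other controls the variance of that error through (2). See Appendix B. ∎

## 3. Pairwise Accelerated Gossip

It remains to produce $r$-estimates on the network. Drawing $r^2$ independent pairs moves up to $2r^2$ observations. The following vector form of the debiasing estimator of Gopalan et al. (2025) needs only $2r$ broadcasts.

**Lemma 1.** *Let $I_1,\dots,I_r,J_1,\dots,J_r$ be independent and uniform on $[n]$. Let $\pi_u$ be the fraction of the $I_p$ equal to $u$, and set*

$$v_u=(1-n\pi_u)\,\frac1r\sum_{q=1}^ra_{uJ_q}+\frac1r\sum_{p=1}^ra_{I_pu}.\tag{4}$$

*Then $\bar v=n^{-1}\sum_uv_u$ satisfies $\mathbb E\bar v=\bar a$ and $\mathbb E\|\bar v-\bar a\|^2\le\|a\|^2/r^2$.*

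*Proof.* Let $a_{i\cdot}$ and $a_{\cdot j}$ be the row and column means, and put $a^\circ_{ij}=a_{ij}-a_{i\cdot}-a_{\cdot j}+\bar a$. Expanding (4) gives

$$\bar v-\bar a=-\frac1{r^2}\sum_{p,q}a^\circ_{I_pJ_q}.$$

All row and column means of $a^\circ$ vanish, so these $r^2$ terms are centered and pairwise orthogonal in $L^2$. Finally $\|a^\circ\|\le\|a\|$, since $a\mapsto a^\circ$ is an orthogonal projection. ∎

Node $u$ can accumulate $v_u$ while holding $x_u$ and one other observation at a time.

### 3.1 Synchronous Setting

Divide time into windows of $s$ iterations. To *flood* an item, we devote one window to it. During that window, any active node that has the item copies it to its partner. Every node runs its own copy of Algorithm 1 and obtains the estimates as follows.

**Algorithm 2** (a synchronous $r$-estimate).

- If $r<n$:
  1. Flood the $2r$ observations $x_{I_p},x_{J_q}$ in turn. Each node $u$ computes (4).
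  2. During one window, the two active nodes replace their vectors by their average.
  3. Flood the vector of an independent, uniformly chosen node, and return it.
- If $r\ge n$: flood $x_1,\dots,x_n$ in turn, so that node $u$ computes $a_{u\cdot}$. Flood these $n$ vectors in turn and return their mean.

**Theorem 1.** *Let $\mathcal G$ be connected. With the parameters of Appendices B and C, repeated epochs of Algorithm 1 using Algorithm 2 achieve*

- *(G1) in $\tilde O\big(\tau(N_0+N)\big)$ iterations;*
- *(G2) in $\tilde O\big(\tau(n+\sqrt\kappa)\big)\log(1/\varepsilon)$ iterations.*

*Each node stores two observations and $\tilde O(1)$ vectors.*

*Sketch of proof.* A window of $\tilde O(\tau)$ iterations suffices both to flood and to average. An $r$-estimate thus costs $\tilde O(\tau\min\{r,n\})$ iterations, and (3) bounds the cost of an epoch. See Appendix C. ∎

The algorithm has no coordinator and uses no information on the graph beyond $n$ and $\tau$. Up to logarithms, its error for smooth losses is

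$$\beta R^2(\tau/T)^2+L_fR\,\tau/T,$$

and the second term disappears once $T\ge\tilde\Omega(n\tau)$. The bound for dual averaging is $L_fR\sqrt{\tau/T}$.

### 3.2 Asynchronous Setting

Algorithm 2 involves the whole network in every estimate, although most requests have small $r$. We now let one node $o$ run Algorithm 1 and serve the small requests near $o$. The sampled pairs do not depend on the iterates, so they can be sent ahead of time. What matters is how fast fresh observations can be brought close to $o$.

**Definition 1.** Let $\phi\ge1$ and $\ell\ge D$. The graph is *$(\phi,\ell)$-supplied* if there is a node $o$ with the following property. For every integer $1\le r<D/\phi$, there is a random simple path $P_r$ with at most $\ell$ edges such that:

1. its first node is uniform on $[n]$ and independent of its last node;
2. its last node is within distance $\phi r$ of $o$;
3. $\mathbb P(v\in P_r)\le\phi/r$ for every node $v$.

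**Proposition 2.**

*(i) Every connected graph is $(\sqrt D,D)$-supplied.*

*(ii) A vertex-transitive graph with ball sizes $b(\rho)=|B(u,\rho)|$ is $(5\chi,4D)$-supplied, where*

$$\chi=\max\Big\{1,\ \max_{1\le\rho\le D}\frac{\rho}{\sqrt{b(\rho)}}\Big\}.$$

*(iii) If $|\partial S|\ge\Delta\sqrt{|S|}/\iota$ whenever $0<|S|\le n/2$, then the graph is $(C\iota\log n,n)$-supplied.*

The condition in (iii) is the isoperimetric inequality of the plane, with constant $\iota$. We describe the algorithm in *steps*, during each of which an item may cross one edge. Appendix D simulates these steps without a clock. Fix a breadth-first tree rooted at $o$.

**Algorithm 3** (a routed $r$-estimate).

- If $r\ge D/\phi$: send the query points down the tree, followed by the $2r$ observations of Lemma 1 in a pipeline. Sum the vectors (4) up the tree and divide by $n$. When $r\ge n$, send all $n$ observations instead and use $v_u=a_{u\cdot}$.
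- If $r<D/\phi$, use three phases of $\lceil\phi r\rceil$ steps each.
  1. Send the query points to $B(o,\phi r)$.
  2. Process $r^2$ independent samples. A sample consists of a node $u$ distributed as the last node of $P_r$, two independent copies of $P_r$ conditioned to end at $u$, and a uniformly chosen step of this phase. The observations at the origins of the two paths travel along them without stopping. They are launched in advance so as to reach $u$ at the chosen step. Node $u$ adds the corresponding entry $a_{ij}$ to a local sum and discards the two copies.
  3. Add the local sums up the tree and divide by $r^2$.

**Theorem 2.** *Let $\mathcal G$ be $(\phi,\ell)$-supplied. In the asynchronous setting, and hence also in the synchronous one, repeated epochs of Algorithm 1 using Algorithm 3 achieve*

- *(G1) in $\tilde O\big(|E|(\ell+N_0+\phi N)\big)$ iterations;*
- *(G2) in $\tilde O\big(|E|(n+\phi\sqrt\kappa)\big)\log(1/\varepsilon)$ iterations.*

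*Each node stores $\tilde O(1)$ observations and vectors.*

Appendix D contains the proof.

**Remark 1.** Algorithm 3 follows a timetable determined by the graph, the parameters and the shared random bits. The timetable does not depend on the data, and we do not charge for computing or storing it. Thus Theorem 2, unlike Theorem 1, requires a known network.

**Remark 2.** Suppose that the gradients are $\nu$-Hölder with constant $L_\nu$, where $0<\nu\le1$. Both theorems then hold with

$$N=O_\nu\Big(1+(L_\nu R^{1+\nu}/\varepsilon)^{2/(1+3\nu)}\Big).$$

The rate in $T$ is therefore $\tilde O(T^{-(1+3\nu)/2})$. Suppose instead that the losses are only convex and Lipschitz, possibly non-differentiable, and that a node may evaluate the proximal map of $f_{ij}$ in place of a gradient. Both theorems then hold with $N=O(L_fR/\varepsilon)$, which gives the rate $\tilde O(1/T)$. These claims are proved in Appendix B.3.

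## 4. Lower Bounds and Network Topology

The lower bounds of Scaman et al. (2017, 2019) tie each function to a fixed node. They do not apply once observations can move, so we use the following model.

A *black-box procedure with $m$ slots* is a randomized algorithm in which each node stores at most $m$ observations. Observations can be copied, sent and erased, but their content is accessible only through an oracle. A node holding $x_i$ and $x_j$ may query the value, gradient or proximal map of $f_{ij}$. Query points and outputs must be supported on coordinates that were nonzero in some oracle answer known to the node. This is the usual zero-respecting condition.

Local computation, other memory and other communication along the active edge are unlimited. The graph and a global clock are available. Our algorithms belong to this class on the instances below.

For $n\ge8m$, define

$$b_*(\rho)=\min\Big\{2^\rho,\max_u|B(u,\rho)|\Big\},\qquad
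\chi_m=\max_{\rho\ge1:\ b_*(\rho)\le n/(2m)}\frac{\rho}{\sqrt{b_*(\rho)}},\qquad
\Lambda_m=\frac{|E|\,\chi_m}{\Delta\sqrt m\,\log n},$$

where $\rho$ ranges over integers. Taking $\rho=1$ shows that $\chi_m\ge1/\sqrt2$.

**Theorem 3.** *Consider a connected graph with $n\ge8m$ and a black-box procedure with $m$ slots that runs for $T$ iterations.*

*(a) Let $\kappa=\beta/\mu\ge1$. Suppose that $T\le cn^2/m^2$, or that $\kappa\ge Cn\log^4n$ and $T\le c\Lambda_m\sqrt\kappa$. There is an instance with $\beta$-smooth losses and $\psi=\frac\mu2\|\cdot\|^2$ on which, with probability at least $3/4$, every node has*

$$R_n(\hat\theta_i)-R_n(\theta^*)\ge\tfrac13\big(R_n(0)-R_n(\theta^*)\big)>0.$$

*(b) Suppose that $Q:=\sqrt{\beta R^2/\varepsilon}\ge Cn^{3/2}\log n$ and $T\le c\Lambda_mQ$. There is an instance with $\psi=0$, $\|\theta^*\|\le R$, and losses that are $\beta$-smooth and $4\sqrt{\beta\varepsilon}$-Lipschitz, on which every node has error at least $2\varepsilon$ with probability at least $3/4$.*

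*Sketch of proof.* We assign each link of a Nesterov-type chain to a random fraction $p$ of the observations. Over $\rho$ rounds of communication, a node depends on at most $m\,b_*(\rho)$ observations. If $p$ is below the inverse of this number, only $O(\log n)$ links are crossed in that time. The chain can have about $\sqrt{p\kappa}$ links. See Appendix E. ∎

Choosing $\beta=L_f^2/(16\varepsilon)$ in (b) gives a lower bound of order $\Lambda_mL_fR/\varepsilon$ for $L_f$-Lipschitz losses.

**Corollary 1.** *Consider a family of graphs in one of the following classes, with $\Lambda$ as indicated:*

1. *vertex-transitive graphs of polylogarithmic degree, with $\Lambda=n\chi$;*
2. *graphs of polylogarithmic degree for which $D$ or $\iota$ is polylogarithmic, with $\Lambda=n$;*
3. *regular graphs with $\tau=\tilde O(n)$, such as complete graphs and expanders, with $\Lambda=n$.*

*Let $\kappa$ be at most polynomial in $n$, and allow a sufficiently large polylogarithmic number of slots. The black-box complexity of (G2) with $\varepsilon=\delta=1/4$ is*

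$$\tilde\Theta\big(n^2+\Lambda\sqrt\kappa\big).$$

*In the range of Theorem 3(b), for polynomially bounded parameters, the complexity of (G1) is $\tilde\Theta(\Lambda\sqrt{\beta R^2/\varepsilon})$ for smooth losses. It is $\tilde\Theta(\Lambda L_fR/\varepsilon)$ for Lipschitz losses with proximal access.*

Table 1 evaluates the bounds on three topologies. A centralized finite sum with $n^2$ terms needs $\tilde\Theta(n^2+n\sqrt\kappa)$ oracle calls (Woodworth and Srebro, 2016; Allen-Zhu, 2018). On tori of dimension at least two, the asynchronous algorithm attains this count for gradients and messages simultaneously.

| Method and losses | Complete graph, regular expander | 2D torus | Cycle |
|---|---|---|---|
| Dual averaging, bias ignored | $n/\varepsilon^2$ | $n^2/\varepsilon^2$ | $n^3/\varepsilon^2$ |
| Here: Lipschitz, gradients | $n/\varepsilon^2$ | $n^{3/2}+n/\varepsilon^2$ | $n^2+n^{3/2}/\varepsilon^2$ |
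| Here: Lipschitz, proximal maps | $n/\varepsilon$ | $n^{3/2}+n/\varepsilon$ | $n^2+n^{3/2}/\varepsilon$ |
| Here: smooth | $n^2+n/\sqrt\varepsilon$ | $n^2+n/\sqrt\varepsilon$ | $n^2+n^{3/2}/\sqrt\varepsilon$ |
| Here: smooth, strongly convex, per halving | $n^2+n\sqrt\kappa$ | $n^2+n\sqrt\kappa$ | $n^2+n^{3/2}\sqrt\kappa$ |

*Table 1. Sufficient numbers of iterations, up to logarithms. The first four rows take $L_f=R=1$, and the fourth takes $\beta=1$.*

## 5. Conclusion

Pairwise objectives admit accelerated and linearly convergent gossip algorithms with small local memory. On the networks of Corollary 1, their cost is optimal among black-box procedures up to logarithms.

We have not shown optimality on every graph, or for non-smooth losses accessed only through gradients. Our strongly convex lower bound concerns a constant reduction of the error. It would also be useful to obtain the network dependence of Theorem 2 without a precomputed timetable.

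---

## A. Outline of the Supplementary Material

Appendix B analyzes Algorithm 1 and fixes its parameters. Appendix C proves Theorem 1. Appendix D proves Theorem 2 and Proposition 2. Appendix E proves Theorem 3 and Corollary 1.

## B. Centralized Multiscale Acceleration

### B.1 Proof of Proposition 1

Let $u$ minimize $\Phi$. Write $G_k=\nabla F(\theta_k)$ and $\tilde g_k=2g_{k-1}-g_{k-2}$.

The intervals $[p,k]$ with $k\in[K]$ and $p\in\mathcal P_k$ are exactly the dyadic subintervals of $[0,K]$ of lengths $1,2,\dots,K$. Those of a given length tile $[0,K]$. Hence, for any real sequence $(y_k)$,

$$\sum_{k=1}^K\sum_{p\in\mathcal P_k}(y_k-y_p)=h(y_K-y_0).\tag{5}$$

Define

$$S_\theta=\sum_{k=1}^K\sum_{p\in\mathcal P_k}\mathcal B(\theta_p,\theta_k),\qquad S_z=\sum_{k=1}^K\sum_{p\in\mathcal P_k}\|z_k-z_p\|^2.$$

**Step 1: a deterministic inequality.** The definition of $\theta_k$ reads

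$$\frac1\mu\sum_{p\in\mathcal P_k}(\theta_k-\theta_p)+\gamma(k-1)(\theta_k-\theta_{k-1})+\gamma(\theta_k-u)=\gamma(z_k-u).$$

Take the inner product with $G_k$ and use $\langle G_k,\theta_k-y\rangle=F(\theta_k)-F(y)+\mathcal B(y,\theta_k)$. Keep the nonnegative Bregman terms only in the first sum. Then add the inequality

$$\frac1\mu\sum_{p\in\mathcal P_k}\big(\Psi(\theta_k)-\Psi(\theta_p)\big)+\gamma k\Psi(\theta_k)-\gamma(k-1)\Psi(\theta_{k-1})\le\gamma\Psi(z_k),$$

which holds by convexity. The result is

$$\frac1\mu\sum_{p\in\mathcal P_k}\big[\mathcal E(\theta_k)-\mathcal E(\theta_p)+\mathcal B(\theta_p,\theta_k)\big]+\gamma\big[k\mathcal E(\theta_k)-(k-1)\mathcal E(\theta_{k-1})\big]\le\gamma\big[\langle G_k,z_k-u\rangle+\Psi(z_k)-\Psi(u)\big].$$

The function minimized by $z_k$ is $|\mathcal P_k|$-strongly convex, so

$$\gamma\big[\langle\tilde g_k,z_k-u\rangle+\Psi(z_k)-\Psi(u)\big]\le\frac12\sum_{p\in\mathcal P_k}\big[\|z_p-u\|^2-\|z_k-u\|^2-\|z_k-z_p\|^2\big].$$

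Sum both inequalities over $k$. Use (5), $\gamma K=3h/\mu$ and $\frac12\|\theta_0-u\|^2\le\mathcal E(\theta_0)/\mu$. This gives

$$\frac{4h}\mu\mathcal E(\theta_K)\le\frac{2h}\mu\mathcal E(\theta_0)-\frac{S_\theta}\mu-\frac{S_z}2-\frac h2\|z_K-u\|^2+\gamma\sum_{k=1}^K\langle G_k-\tilde g_k,z_k-u\rangle.\tag{6}$$

Set $G_{-1}=G_0$, $\zeta_k=G_k-G_{k-1}$ and $e_k=g_k-G_k$. Then

$$G_k-\tilde g_k=(\zeta_k-\zeta_{k-1})-(2e_{k-1}-e_{k-2}).$$

**Step 2: the extrapolation error.** Since $\zeta_0=0$, summation by parts and Young's inequality give

$$\begin{aligned}
\gamma\sum_{k=1}^K\langle\zeta_k-\zeta_{k-1},z_k-u\rangle
&=\gamma\langle\zeta_K,z_K-u\rangle-\gamma\sum_{k=1}^{K-1}\langle\zeta_k,z_{k+1}-z_k\rangle\\
&\le\frac14\|z_K-u\|^2+\frac{S_z}4+\gamma^2(2\beta S_\theta+KM^2).
\end{aligned}\tag{7}$$

The last line uses $\|\zeta_k\|^2\le V(\theta_{k-1},\theta_k)$ and (2).

**Step 3: the sampling error.** For $0\le j<K$, let $\xi_j$ be the error of the estimate drawn at step $j$, and set $w_0=K$. We have $e_0=\xi_0$ and $e_k=e_{k-w_k}+\xi_k$. Passing from $k$ to $k-w_k$ erases the last nonzero binary digit. Therefore

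$$e_k=\sum_{j:\ j\le k<j+w_j}\xi_j\qquad(0\le k<K).$$

It follows that $\xi_j$ occurs in $2e_{k-1}-e_{k-2}$ only for $j<k\le\min\{j+w_j+1,K\}$. Its coefficients are deterministic, and their absolute values add up to at most $3w_j$. This includes $j=0$, where $e_{-1}=\xi_0$.

Let $d_j$ be the maximum of $\|z_k-z_j\|$ over this range of $k$. The point $z_j$ is fixed before $\xi_j$ is drawn, so $\mathbb E\langle\xi_j,z_j-u\rangle=0$. Hence

$$\begin{aligned}
-\gamma\,\mathbb E\sum_{k=1}^K\langle2e_{k-1}-e_{k-2},z_k-u\rangle
&\le\mathbb E\sum_j3\gamma w_j\|\xi_j\|d_j\\
&\le\mathbb E\sum_j\Big[\frac{d_j^2}{8h^2}+18h^2\gamma^2w_j^2\|\xi_j\|^2\Big].
\end{aligned}\tag{8}$$

We bound $d_j$ by dyadic chaining, as in the Rademacher–Menshov inequality. The interval $[j,j+w_j]$ is dyadic. Let $\mathcal D_j$ consist of its dyadic subintervals, together with the unit interval that follows it if that interval lies in $[0,K]$.

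For $j<k\le j+w_j$, the binary expansion of $k-j$ splits $[j,k]$ into at most $h$ members of $\mathcal D_j$. For $k=j+w_j+1$, two members suffice. By Cauchy–Schwarz,

$$d_j^2\le h\sum_{[p,k]\in\mathcal D_j}\|z_k-z_p\|^2.$$

A dyadic interval lies inside at most $h$ of the intervals $[j,j+w_j]$, and immediately follows at most $h$ of them. Thus $\sum_jd_j^2\le2h^2S_z$.

For $j\ge1$, the definition of a $(6hw_j)$-estimate gives

$$18h^2w_j^2\,\mathbb E\|\xi_j\|^2\le\mathbb EV(\theta_{j-w_j},\theta_j).$$

Also $\mathbb E\|\xi_0\|^2\le2L_f^2r_0^{-2}\mathbb I_{\{r_0<n\}}$. By (2), the right side of (8) is at most

$$\frac{\mathbb ES_z}4+\gamma^2\big(2\beta\,\mathbb ES_\theta+KM^2\big)+\frac{324h^4L_f^2}{\mu^2r_0^2}\,\mathbb I_{\{r_0<n\}}.\tag{9}$$

**Step 4: conclusion.** Insert (7) and (9) into the expectation of (6). The terms in $S_z$ cancel, and the coefficient of $\|z_K-u\|^2$ is negative. The coefficient of $S_\theta$ is $4\beta\gamma^2-1/\mu$, which is nonpositive by the hypothesis on $K$. Finally, $2\gamma^2KM^2=18h^2M^2/(\mu^2K)$. Dividing by $4h/\mu$ proves the proposition. ∎

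### B.2 Choice of Parameters

Start at $0$, and start each epoch at the output of the previous one. We call this the *ideal run*. Its list of requested precisions is deterministic. Appendices C and D deliver its output to all nodes, except on an event of prescribed probability $\delta_0$.

**Guarantee (G2).** Take $\Psi=\psi$, $r_0=n$, and the least $h\ge2$ with $K\ge6h\sqrt\kappa$. Then $K=\tilde O(\sqrt\kappa)$, and each epoch halves $\mathbb E\mathcal E$. Run $\lceil\log_2(2/(\varepsilon\delta))\rceil$ epochs with $\delta_0=\delta/2$. Markov's inequality gives (G2).

**Guarantee (G1).** Take $\mu=\varepsilon/(2R^2)$ and $\Psi=\psi+\frac\mu2\|\cdot\|^2$. Choose the least $h\ge2$ satisfying the first condition below, and define $r_0$ by the second:

$$K\ge h\max\Big\{6\sqrt{\frac\beta\mu},\ \frac{72M^2}{\mu\varepsilon}\Big\},\qquad
r_0=\min\Big\{n,\ \Big\lceil\frac{36h^{3/2}L_f}{\sqrt{\mu\varepsilon}}\Big\rceil\Big\}.$$

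Then $K=\tilde O(N)$ and $r_0=\tilde O(N_0)$. Each additive term in Proposition 1 is at most $\varepsilon/16$.

Since $\Phi(\theta)\ge\Phi(0)-L_f\|\theta\|+\frac\mu2\|\theta\|^2$, we have $\mathcal E(0)\le L_f^2/(2\mu)=L_f^2R^2/\varepsilon$. After $\lceil\log_2(4L_f^2R^2/\varepsilon^2)\rceil$ epochs, the ideal run therefore satisfies $\mathbb E\mathcal E\le\varepsilon/2$.

To control the failure event, a node outputs its candidate $\theta$ if $\Psi(\theta)\le L_f\|\theta\|$. It outputs $0$ otherwise, or if it has no candidate. A rejected candidate has $\Phi(\theta)>\Phi(0)$, so this rule never increases $\Phi$. Every output satisfies $\|\theta\|\le2L_f/\mu$, and hence

$$\mathcal E(\theta)\le\mathcal E(0)+2L_f\|\theta\|\le9L_f^2R^2/\varepsilon.$$

With $\delta_0=\varepsilon^2/(36L_f^2R^2)$, we obtain $\mathbb E\mathcal E(\hat\theta_i)\le3\varepsilon/4$. For every $y$ with $\|y\|\le R$,

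$$\mathbb ER_n(\hat\theta_i)-R_n(y)\le\mathbb E\mathcal E(\hat\theta_i)+\mu R^2/2\le\varepsilon.\tag{10}$$

Taking $y=\theta^*$ gives (G1).

### B.3 Proof of Remark 2

Let $g$ be convex with $\nu$-Hölder gradient. The function $g-\langle\nabla g(\theta'),\cdot\rangle$ is minimal at $\theta'$. Minimizing its Hölder upper bound around $\theta$ gives

$$g(\theta)-g(\theta')-\langle\nabla g(\theta'),\theta-\theta'\rangle\ge\frac{\nu}{1+\nu}L_\nu^{-1/\nu}\|\nabla g(\theta)-\nabla g(\theta')\|^{1+1/\nu}.$$

Apply this to each $f_{ij}$, treating separately the gradient differences of norm at most $M$ and those of larger norm. Then (2) holds for every $M>0$ with

$$\beta=\frac{1+\nu}{2\nu}L_\nu^{1/\nu}M^{1-1/\nu}.$$

Let $N_\nu=(L_\nu R^{1+\nu}/\varepsilon)^{2/(1+3\nu)}$ and $M=\varepsilon\sqrt{N_\nu}/R$. Then $M^2R^2/\varepsilon^2=N_\nu$ and $\beta R^2/\varepsilon=\frac{1+\nu}{2\nu}N_\nu^2$, as required.

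For the second claim, replace each loss by its Moreau envelope $\min_y\{f_{ij}(y)+\frac\beta2\|y-\theta\|^2\}$, with $\beta=L_f^2/\varepsilon$. The envelope is convex, $L_f$-Lipschitz and $\beta$-smooth, and it lies between $f_{ij}-\varepsilon/2$ and $f_{ij}$. Its gradient is $\beta(\theta-\operatorname{prox}_{f_{ij}/\beta}(\theta))$. Apply (10) to the envelopes, with accuracy $\varepsilon/2$ and $y=\theta^*$. ∎

## C. Convergence Proof for the Synchronous Setting

We recall the contraction argument of Boyd et al. (2006). Averaging along a uniform edge is a random orthogonal projection $W$ with $\mathbb EW=I-L(\mathcal G)/(2|E|)$. Hence $s$ averaging iterations preserve the mean $\bar v$ and give

$$\mathbb E\sum_u\|v_u(s)-\bar v\|^2\le e^{-s/(2\tau)}\sum_u\|v_u(0)\|^2.\tag{11}$$

**Flooding.** Couple a flood with averaging started from the indicator of its source. A node that the flood misses still has value $0$, while the mean is $1/n$. By (11) and Markov's inequality, the flood fails with probability at most $n^2e^{-s/(2\tau)}$.

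Let $n_{\rm fl}$ be the total number of floods. It is deterministic and does not depend on $s$. Take

$$s=\big\lceil2\tau\log(n^6n_{\rm fl}/\delta_0)\big\rceil.$$

All floods then succeed with probability at least $1-\delta_0$. We leave two extra iterations after each window for gradient evaluations.

**The estimates.** Define the ideal run on the same probability space, with the same shared bits and the same averaging windows, but with every flooded item delivered to every node. The actual run coincides with it when all floods succeed.

For $r\ge n$, Algorithm 2 returns $\bar a$ exactly. For $r<n$, condition on the vectors (4). The value of a uniform node after averaging has mean $\bar v$. Moreover,

$$\|v_u\|\le n\max_{i,j}\|a_{ij}\|\le n^2\|a\|.$$

By (11), the conditional variance is at most $n^4e^{-s/(2\tau)}\|a\|^2\le\|a\|^2/r^2$. Together with Lemma 1, this shows that the output is an $r$-estimate.

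**Cost.** An $r$-estimate uses $O(\min\{r,n\})$ windows. By (3), an epoch uses $O(r_0+h^2K)$ windows, each of length $\tilde O(\tau)$. The parameters of Appendix B.2 give Theorem 1. ∎

## D. Asynchronous Setting

### D.1 Proof of Theorem 2

We may assume $\phi,\ell\le n$, because the paths are simple and Definition 1 is vacuous for $\phi\ge D$.

**The estimates.** For $r\ge D/\phi$, Algorithm 3 returns an $r$-estimate by Lemma 1, and returns $\bar a$ when $r\ge n$.

For $r<D/\phi$ we have $r<n$. By the first property in Definition 1, the origins of the two paths in a sample are independent and uniform. The output is thus the mean of $r^2$ independent uniform entries of $a$. The random choices for a request are independent of those for earlier requests, which determine $a$. Launching the observations early therefore introduces no bias.

**Number of steps.** For the pipelined broadcast, the $q$-th observation leaves its owner $i$ at step $q+D-\operatorname{dist}(i,o)$. It reaches $o$ at step $q+D$ and is then copied down the tree, one level per step. Distinct observations moving in the same direction are always at distinct depths. Each node thus holds at most two observations in transit, and the request takes $O(D+\min\{r,n\})$ steps.

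In both cases of Algorithm 3, the number of steps is therefore

$$O\big(\min\{\phi r,\ D+\min(r,n)\}\big).$$

Delay the first request by $\ell$ steps so that all observations can be launched in time. At the end, broadcast the result in $D$ steps. By (3), a run of $S$ epochs takes

$$t_{\rm tot}=O\big(\ell+S(D+r_0+\phi h^2K)\big)\quad\text{steps}.\tag{12}$$

**Congestion.** Fix a node $v$, a step $t$ and a precision $r<D/\phi$. The arrival phases of different requests are disjoint. For each step $t'$, the expected number of samples of precision $r$ arriving at $t'$ is thus at most $r^2/\lceil\phi r\rceil$.

An observation arriving at $t'$ is at $v$ at step $t$ exactly when its path visits $v$ with $t'-t$ edges remaining. Paths are simple, so these probabilities sum over $t'$ to at most $\mathbb P(v\in P_r)$. The expected number of samples of precision $r$ with an observation at $(v,t)$ is consequently at most

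$$2\cdot\frac{r^2}{\lceil\phi r\rceil}\cdot\frac\phi r\le2.$$

At most $h$ distinct precisions occur. The total number $X$ of such samples is a sum of independent indicators with $\mathbb EX\le2h$. Chernoff's bound gives $\mathbb P(X\ge x)\le2^{-x}$ for $x\ge12h$.

By a union bound, with probability at least $1-\delta_0/2$, no node holds more than

$$q_*=O\big(h+\log(nt_{\rm tot}/\delta_0)\big)$$

observations at any step. Nodes discard any excess, and we count this as a failure. Each step can then be split into $O(q_*)$ *rounds*. In a round, every edge carries one admissible message in each direction, and every node evaluates at most one gradient.

**Removing the clock.** We use a standard synchronizer (Awerbuch, 1985). Each node keeps a round number and one bit per neighbor. When an edge is activated, its endpoints exchange their messages if they are in the same round and have not yet done so in that round. A node that has exchanged with all its neighbors performs its computation and moves to the next round. Partial sums are accumulated on receipt, and a broadcast item is stored only once.

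Consider a node in the smallest current round. Any neighbor with which it has not yet exchanged is in the same round, since that neighbor cannot advance without the exchange. Hence the smallest round number increases during any period in which every edge is activated.

For a total of $t$ rounds, take $t$ consecutive periods of $\lceil|E|\log(2t|E|/\delta_0)\rceil$ iterations. With probability at least $1-\delta_0/2$, each period activates every edge. The whole run therefore takes $\tilde O(|E|t_{\rm tot})$ iterations. Equation (12) and Appendix B.2 complete the proof. ∎

### D.2 Proof of Proposition 2

**(i)** Take a shortest path from a uniform node to $o$. For $r<\sqrt D$ and $\phi=\sqrt D$, the third condition holds because $\phi/r>1$.

**(ii)** Fix $r<D/(5\chi)$. Put $\rho_0=\lceil\chi r\rceil$, so that $\rho_0\le2\chi r<D$. Put $\rho_k=2^k\rho_0$, and let $k_*$ be the first index with $\rho_{k_*}\ge D$.

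Choose $u_0$ uniformly in $B(o,\rho_0)$. For $k<k_*$, choose $u_{k+1}$ uniformly in $B(u_k,\rho_{k+1})$, and join $u_k$ to it by a uniformly chosen shortest path. The node $u_{k_*}$ is uniform on $[n]$ and independent of $u_0$. The total length is less than $2\rho_{k_*}<4D$.

Consider the transition matrix from $u_k$ to the position after a given number of edges of the next segment, stopping at its endpoint. This matrix is invariant under automorphisms. By transitivity its column sums are equal, so it is doubly stochastic. Applying it cannot increase the largest atom of a distribution.

All atoms of the law of $u_k$ are at most $1/b(\rho_k)$. A given node is therefore visited with probability at most

$$\frac1{b(\rho_0)}+\sum_{k<k_*}\frac{\rho_{k+1}}{b(\rho_k)}\le\frac{\chi^2}{\rho_0^2}+\sum_{k\ge0}\frac{2\chi^2}{\rho_k}\le\frac{5\chi^2}{\rho_0}\le\frac{5\chi}r.$$

Erasing loops and reversing the walk gives $P_r$.

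**(iii)** We use the approximate max-flow min-cut theorem of Linial et al. (1995) and Aumann and Rabani (1998), in the following form. Suppose that nonnegative demands are given between pairs of nodes of an undirected $n$-node graph, and that the total demand separated by each cut $S$ is at most $\lambda|\partial S|$. Then all demands can be routed simultaneously, fractionally along simple paths, with load at most $C'\lambda\log n$ on each edge. The constant $C'$ is universal.

Singletons show that $\iota\ge1$. Choose $C$ so that $\phi=C\iota\log n\ge8\iota$, and fix $r<D/\phi$.

If a ball has $b\le n/2$ nodes, the next larger ball has at least $b+\sqrt b/\iota\ge(\sqrt b+1/(3\iota))^2$ nodes. Thus every ball of radius $\lceil3\iota r\rceil\le4\iota r$ has more than $\min\{r^2,n/2\}$ nodes. If $r^2\ge n/2$, any two such balls would meet, giving $D\le8\iota r$, a contradiction. Hence $r^2<n/2$, and we can choose $U\subseteq B(o,\phi r)$ with $|U|=r^2$.

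Place demand $1/(nr^2)$ on each pair in $[n]\times U$. For $|S|\le n/2$, the demand separated by $S$ is at most

$$\frac{|S\cap U|}{r^2}+\frac{|S|}n\le\frac{2\sqrt{|S|}}r\le\frac{2\iota}{\Delta r}|\partial S|.$$

The resulting flow has total mass one, so it is the law of a random path. Its endpoints are independent and uniform on $[n]$ and $U$. The probability of visiting $v$ is at most the total load of the edges at $v$, plus the mass of the trivial path at $v$. This is at most $2C'\iota\log n/r+1/(nr^2)$, which is at most $\phi/r$ for $C$ large enough. ∎

## E. Lower Bounds

### E.1 Proof of Theorem 3

**The bound $cn^2/m^2$.** Let $d=1$. Choose one ordered pair uniformly and give it the loss $\beta\sqrt{1+(\theta-1)^2}$. Give all other pairs the zero loss. Then $0$ does not minimize $R_n$.

Until the chosen pair is held at one node, the run coincides with the run in which all losses vanish. In that run, at most $n+4m^2T$ ordered pairs are ever held together, since an activation involves at most $2m$ observations. For $T\le n^2/(32m^2)$, this number is at most $n^2/4$. With probability at least $3/4$, all outputs are therefore $0$. The same holds for some fixed choice of the pair.

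**The chain.** The remaining bounds split a chain among the terms of a finite sum, as in Woodworth and Srebro (2016) and Lee et al. (2017). For (a), set $R=1$ and $\varepsilon=\mu$, so that $Q=\sqrt{\beta R^2/\varepsilon}=\sqrt\kappa$.

Let $\rho$ attain the maximum defining $\chi_m$, and write $b=b_*(\rho)$. Set

$$p=\frac1n\Big\lfloor\frac n{2mb}\Big\rfloor,\qquad d=\Big\lfloor\frac{\sqrt p\,Q}4\Big\rfloor,\qquad\eta=\frac R{d^{3/2}}.$$

Then $p\ge1/n$ and $1/(4mb)\le p\le1/(2mb)$. For $C$ large enough, the hypothesis of either part gives $d\ge\sqrt p\,Q/5$ and $d\ge32(\log_2n+4)^2$.

Let $A_1,A_2,\dots$ be independent uniform subsets of $[n]$ of size $pn$. Let $H$ be the Huber function, equal to $y^2/2$ for $|y|\le\eta$ and to $\eta|y|-\eta^2/2$ otherwise. With the constant $\theta^{(0)}:=d\eta$, define

$$f_{ij}(\theta)=\frac\beta4\sum_{k\in[d]:\ i\in A_k}H\big(\theta^{(k)}-\theta^{(k-1)}\big).$$

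The difference operator has norm at most $2$, so these losses are convex, Lipschitz and $\beta$-smooth. Their mean does not depend on the sets:

$$F(\theta)=\frac{\beta p}4\sum_{k=1}^dH\big(\theta^{(k)}-\theta^{(k-1)}\big).$$

It vanishes at $(d\eta,\dots,d\eta)$, a point of norm $R$. Put $\Gamma=\beta pR^2/(8d^2)$, so that $\Gamma\ge2\varepsilon$. Direct evaluation and Jensen's inequality give

$$F(0)\le2\Gamma,\qquad F(\theta)\ge\Gamma\ \text{ whenever }\theta^{(d)}=0.\tag{13}$$

For (a), the regularizer gives $0\le\min R_n\le\mu R^2/2=\varepsilon/2\le\Gamma/4$. A point with $\theta^{(d)}=0$ then has error at least $3\Gamma/4$, which exceeds one third of the initial error. For (b), such a point has error at least $2\varepsilon$. It thus suffices to show that the last coordinate of every output is likely to be zero.

**Ranks.** For the analysis, give each node a rank, initially $0$. At an activation, both endpoints take the larger of their two ranks. Whenever a node of rank $k<d$ holds an observation indexed in $A_{k+1}$, its rank increases by one, and this is repeated as long as possible.

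Consider a query on $f_{ij}$ by a node of rank $k<d$, at a point supported on $[k]$. Since the node holds $x_i$, we have $i\notin A_{k+1}$. The loss therefore separates into a function of the first $k$ coordinates and a function of the others. The second function has its minimum value $0$ at the origin. So the value, gradient and proximal point depend only on $A_1,\dots,A_k$, and the two vectors are supported on $[k]$.

By induction, a node of rank $k$ only queries and outputs points supported on $[k]$. Moreover, fix the edge sequence and the random bits of the procedure. A history whose largest rank is $k$, including the ranks themselves, is then determined by $A_1,\dots,A_{k+1}$.

**Levels.** Define the level of an activation as one plus the largest level of an earlier activation sharing a node with it, or as $1$ if there is none. Activations of equal level use disjoint edges. Executing them level by level does not change the history of any node.

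The state of a node after $\rho$ further levels depends on the current states of at most $b$ nodes. Indeed, these nodes lie in a ball of radius $\rho$, and their number at most doubles with each level.

Group the levels into blocks of $\rho$. Let $k$ be the largest rank at the start of a block, counting the initial local computations as part of the first block. Condition on the edges, the random bits, $k$ and $A_1,\dots,A_{k+1}$. By the preceding paragraph on ranks, $A_{k+2},A_{k+3},\dots$ are still independent and uniform.

For a node $u$, let $Y_u$ index the observations held at the start of the block by the nodes on which $u$ depends. Then $|Y_u|\le mb$. Each of the sets $A_{k+2},A_{k+3},\dots$ meets $Y_u$ with probability at most $pmb\le1/2$.

Let $X_u$ count the consecutive sets, starting from $A_{k+2}$, that meet $Y_u$. The rank of $u$ at the end of the block is at most $k+1+X_u$. Since $\mathbb P(\max_uX_u\ge j)\le n2^{-j}$, the largest rank grows by at most $\log_2n+3$ per block in expectation.

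Set

$$t=\rho\Big\lfloor\frac d{16(\log_2n+3)}\Big\rfloor,$$

so that $t\ge\log_2n+4$. By Markov's inequality, some rank reaches $d$ within $t$ levels with probability at most $1/16$.

Reaching level $t$ requires $t$ activations in increasing time order, each sharing a node with the previous one. Within $T$ iterations, this has probability at most

$$\binom Tt\Big(\frac{2\Delta}{|E|}\Big)^{t-1}\le n\Big(\frac{2e\Delta T}{t|E|}\Big)^t.$$

This is at most $1/16$ when $T\le t|E|/(4e\Delta)$. Since $d\ge Q/(10\sqrt{mb})$, that condition holds for $T\le c\Lambda_mQ$. With probability at least $7/8$, all outputs then have last coordinate zero. Averaging over the sets yields a fixed instance for (a).

**The Lipschitz constant.** For (b), each index lies in a binomial number of the sets $A_1,\dots,A_d$, with mean $pd\ge Q/(5n^{3/2})\ge3\log(16n)$. By Chernoff's bound, all these numbers are at most $2pd$, except with probability at most $ne^{-pd/3}\le1/16$. On that event,

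$$\|\nabla f_{ij}\|\le\frac\beta2\,\eta\sqrt{2pd}=\frac{\beta R\sqrt{p/2}}d\le4\sqrt{\beta\varepsilon}.$$

This event and the vanishing of all last coordinates hold together with probability at least $13/16$. Hence some fixed choice of the sets satisfies the Lipschitz bound and makes the procedure fail with probability at least $3/4$. ∎

### E.2 Proof of Corollary 1

The upper bounds follow from Theorem 2 and Proposition 2 in classes 1 and 2, and from Theorem 1 in class 3. Remark 2 covers proximal access.

In all three classes, $|E|/\Delta=\tilde\Omega(n)$. In classes 2 and 3, the inequality $\chi_m\ge1/\sqrt2$ gives $\Lambda_m=\tilde\Omega(\Lambda)$. For class 1, it suffices to show that $\chi\le12m\chi_m$.

If $b(\rho)\le n/(2m)$, then $\rho/\sqrt{b(\rho)}\le\chi_m$, because $b_*\le b$. Let $\rho_1$ be the least radius with $b(\rho_1)>n/(2m)$. Then

$$\rho_1\le1+\chi_m\sqrt{n/(2m)}\le2\chi_m\sqrt{n/(2m)}.$$

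There cannot be $2m$ disjoint balls of radius $\rho_1$. Placing centers along a shortest path of length $D$ shows that $D<2m(2\rho_1+1)\le6m\rho_1$. For $\rho_1\le\rho\le D$, this gives $\rho/\sqrt{b(\rho)}\le12m\chi_m$. Since also $12m\chi_m\ge1$, the claim follows.

Theorem 3 now gives all the lower bounds, except when $\kappa<Cn\log^4n$. In that range, $\chi\le\sqrt n$ implies $\Lambda\sqrt\kappa=\tilde O(n^2)$, so the bound $cn^2/m^2$ suffices. ∎
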